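# Lower Bounds on the Convergence Speed of Conditional MMD Flows with Negative Distance Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional MMD flows generate posterior samples by descending the energy distance between joint distributions while the observation stays fixed. We prove a converse theorem for these flows: fast decay of the loss forces the posterior to be smooth outside a set of small Hausdorff dimension. The theorem concerns the nonlinear flow for one fixed inverse problem and needs no closeness between initialization and target. As a consequence, a jump or kink in the posterior density limits the convergence exponent of the loss to $1/2+O(1/(d+n))$, where $d$ and $n$ are the dimensions of parameter and observation. Under two-sided density bounds, it limits the exponent of the Wasserstein-$p$ posterior error to $1/p+O(1/(d+n))$. This covers total variation priors with Gaussian noise and any smooth forward operator. A scalar example shows that the converse theorem is sharp. Its posterior MMD decays essentially like $t^{-5/(2(n-1))}$, although the flow converges exponentially once the observation is discarded.

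## 1 Introduction

In a Bayesian inverse problem, a parameter $X\in\mathbb R^d$ is seen through an observation $Y\in\mathbb R^n$, and one wants samples from the posterior $P_{X|Y=y}$. Hagemann et al. (2024) produce them with a particle flow. Latent samples are attached to the training observations and moved so as to decrease the maximum mean discrepancy (MMD) with negative distance kernel to $P_{X,Y}$.

Their Theorem 2 turns a small loss into a small posterior error, with exponent $1/(4(d+n+1))$, and they ask whether this dependence on the dimension is optimal. That theorem compares two given distributions. It does not say how long the flow must run, and the distributions visited by the flow might behave much better than the worst pair. The running time matters in practice, since several of their experiments take at least $600{,}000$ steps per image resolution.

In this paper, we show that the dimension limits the speed of the flow itself. Particles with different observations never meet, so the kink of the kernel is averaged out. The velocity is therefore smooth in $x$, increasingly so as the dimension of $P_Y$ grows. Smooth velocities can still build singular densities over an infinite time. We prove that they cannot do so while the loss decays quickly.

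**Contributions.** We work with the many-particle limit of the flow, which we first justify.

- We bound the Hausdorff dimension of the singular set of the posterior in terms of the decay rate of the loss. This gives a lower bound for each individual posterior with a jump or kink, from a Gaussian or uniform initialization.
- We transfer the bound from the loss to the posterior error in Wasserstein distances.
- For a family of scalar examples, we prove upper and lower bounds at all large times whose exponents are arbitrarily close. They are stated in the error measure of Hagemann et al. and show that the exponent in our first result cannot be improved.

**Related work.** MMD flows were studied for smooth kernels by Arbel et al. (2019) and made into a generative model for the negative distance kernel by Hertrich et al. (2024). The unconditional flow on the line is described by Duong et al. (2024). Gradient flows with a frozen variable are treated by Peszek & Poyato (2022).

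The closest work is Chizat et al. (2026). For unconditional $\dot H^{-s}$ flows on the torus, they prove the local rate $t^{-(\gamma+s)/(2s-2)}$ for initial densities in $H^\gamma$, $\gamma>d/2$, and targets in $H^{\gamma+s}$. Their Remark 1.6 explains its sharpness by linearizing at the uniform target, with initial data depending on $t$. Our exponent is the same, with $s=(d+n+1)/2$ and $\gamma$ the critical Sobolev index of the singularity. Lin & Rigollet (2026) obtain global rates for the uniform target, and Rosenzweig et al. (2026) give obstructions to global Polyak–Łojasiewicz inequalities. Stéphanovitch & Aamari (2026) prove lower bounds for drifting flows using oscillating targets adapted to the time horizon. We know of no earlier lower bound that applies to every target with a given type of singularity along the nonlinear flow.

Converse theorems are classical for linear methods, see Neubauer (1997) and Schaback & Wendland (2002). Our proofs use a sampling inequality in the style of Narcowich et al. (2005) and a count of bad dyadic cubes as in Jaffard (1997). Like Chizat et al., we obtain decay of the loss from Łojasiewicz-type inequalities.

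**Outline of the paper.** Section 2 introduces the flow and its many-particle limit. Section 3 states the lower bounds, Section 4 gives the examples, and Section 5 concludes. All proofs are in the appendix.

## 2 MMD and Conditional Flows

The MMD with negative distance kernel is given by
$$\mathcal D_K^2(\mu,\nu):=-\frac12\iint\|w-w'\|\,\mathrm d(\mu-\nu)(w)\,\mathrm d(\mu-\nu)(w').$$
We write $\nu:=P_{X,Y}$ and $\nu_y:=P_{X|Y=y}$. The latent variable $Z\in\mathbb R^d$ is independent of $(X,Y)$. Throughout, $X,Y,Z$ have finite second moments and satisfy the following assumptions.

- **(A1)** There is $\alpha>1$ with $P_Y(B(y,r))\le Cr^\alpha$ for all $y$ and $r$.
- **(A2)** $P_Z$ has the density $\varrho_01_U$, where $\varrho_0\in C^\infty(\mathbb R^d)$ and $U\subseteq\mathbb R^d$ is open and convex.

Independent additive noise with a bounded density gives (A1) with $\alpha=n$. Gaussian latents and uniform latents on a cube satisfy (A2).

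Set $g(x,y):=x/\|(x,y)\|$. For independent samples $(p_i,q_i)\sim\nu$ and $z_i\sim P_Z$, the particle flow of Hagemann et al. reads
$$\dot u_i=\frac1N\sum_{j=1}^N\big(g(u_i-u_j,q_i-q_j)-g(u_i-p_j,q_i-q_j)\big),\qquad u_i(0)=z_i, \tag{1}$$
where $g(0,0)$ may stand for any vector of norm at most one. Their networks are trained to map $(z_i,q_i)$ to $u_i(t)$. The population version of (1) is
$$\partial_tT_t(z,y)=v_t(T_t(z,y),y),\qquad v_t:=g*(\mu_t-\nu),\qquad \mu_t:=P_{T_t(Z,Y),Y}, \tag{2}$$
with $T_0(z,y)=z$. The generated posterior is $\mu_{t,y}:=T_t(\cdot,y)_\#P_Z$. We abbreviate
$$D(t):=\mathcal D_K(\mu_t,\nu),\qquad V(t):=\|v_t\|_{L^2(\mu_t)},$$
and call $D$ the loss.

**Proposition 1.** *Equation (2) has a unique global solution. For integers $0\le i<\alpha$, the derivatives $\nabla_x^iv_t$ are continuous in $x$ and uniformly bounded, and*
$$\tfrac{\mathrm d}{\mathrm dt}D^2=-V^2. \tag{3}$$
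*For every fixed $t$, solutions of (1) satisfy $\frac1N\sum_i\|u_i(t)-T_t(z_i,q_i)\|\to0$ in probability as $N\to\infty$.*

Thus $T_t$ is the map that the method produces with unlimited data and exact networks.

## 3 Lower Bounds for Conditional MMD Flows

### 3.1 Loss Versus Smoothness of the Posterior

Let $\kappa\ge0$. We call $x_0\in\mathbb R^d$ a *$\kappa$-singular point* of $\nu_y$ if two conditions hold. First, near $x_0$ the measure $\nu_y$ dominates a positive multiple of Lebesgue measure. Second, some $\psi\in C_c^\infty(B(0,1))$ that is orthogonal to all polynomials of degree at most $\kappa$ satisfies
$$\limsup_{r\to0}\,r^{-d-\kappa}\Big|\int\psi\Big(\frac{x-x_0}r\Big)\,\mathrm d\nu_y(x)\Big|>0 .$$
The set of these points is denoted by $\Sigma_\kappa(\nu_y)$.

For example, suppose that near $x_0$ the density is bounded below and equals $f_0+f_1\cdot(\ell)_+^\kappa$, where $f_0,f_1,\ell$ are smooth, $f_1(x_0)\ne0$, $\ell(x_0)=0$ and $\nabla\ell(x_0)\neq0$. Then Taylor expansion shows that $x_0$ is $\kappa$-singular. Jumps correspond to $\kappa=0$ and kinks to $\kappa=1$.

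**Theorem 2.** *Let $\alpha>2\kappa+5$ and $\beta>0$, and assume that*
$$D(t)=O\big(t^{-\frac12-\frac{\beta}{d+\alpha-1}}\big)\quad\text{as }t\to\infty .$$
*Then, for $P_Y$-a.e. $y$, the set $\Sigma_\kappa(\nu_y)$ has Hausdorff dimension at most $d+2+2\kappa-2\beta$. It is empty if this number is negative.*

We apply the theorem to singularities along hypersurfaces.

- **(S)** We have $\alpha>2\kappa+5$, and for all $y$ in a set of positive $P_Y$-measure, $\Sigma_\kappa(\nu_y)$ is nonempty and has dimension at least $d-1$.

Under (S), Theorem 2 forces $\beta\le\kappa+3/2$. With
$$a_*:=\frac{\kappa+3/2}{d+\alpha-1},$$
this gives the following lower bound.

**Corollary 3.** *Under (S), it holds $\limsup_{t\to\infty}t^{1/2+a}D(t)=\infty$ for every $a>a_*$.*

### 3.2 Posterior Error Versus Loss

The exponent $1/2$ in Corollary 3 does not depend on the dimension, but the posteriors need not benefit from it. For $2\le p<\infty$, let
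$$\mathcal E_p(t):=\big(\mathbb E_{y\sim P_Y}[\mathcal W_p^p(\mu_{t,y},\nu_y)]\big)^{1/p}.$$

**Theorem 4.** *Assume (S). Let each $\nu_y$ be supported on $[0,1]^d$ with a density between $1/\Lambda(y)$ and $\Lambda(y)$, where $\Lambda(Y)$ has finite moments of all orders.*

*i) For every $p\ge2$ and $a>a_*$, it holds*
$$\limsup_{t\to\infty}t^{a+1/p}\,\mathcal E_p(t)=\infty .$$

*ii) If $Y$ is uniform on $\mathbb S^{n-1}$ and independent of $X$, so that $\alpha=n-1$, then*
$$\limsup_{t\to\infty}t^{a}\,\mathcal E_2(t)=\infty\qquad\text{for every } a>\frac{\max\{\kappa+5/2,\ 1+d/2\}}{d+n-2}.$$

The term $1/p$ accounts for a small fraction of samples that may lie far from their destination. In part ii), a dilation identity controls these samples.

## 4 Examples

### 4.1 Inverse Problems

**Example 5 (Total variation prior).** Let $X\in[0,1]^d$, $d\geq2$, have a density proportional to $\exp(-\lambda\sum_{i\sim j}|x_i-x_j|)$, where $\lambda>0$ and the sum runs over neighbouring pixels. Let $Y=f(X)+\xi$ with a smooth forward operator $f$, independent nondegenerate Gaussian noise $\xi$, and $n\ge8$.

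Then $\alpha=n$, and we can take $\Lambda(y)=Ce^{C\|y\|}$. The likelihood is smooth and positive, so every posterior has a kink at the generic interior points of the hyperplanes $\{x_i=x_j\}$, $i\sim j$. Hence (S) holds with $\kappa=1$. For instance, with $p=d+n-1$ we obtain
$$D(t)\neq O\big(t^{-\frac12-\frac3{d+n-1}}\big),\qquad \mathcal E_p(t)\ne O\big(t^{-\frac4{d+n-1}}\big).$$
This holds for every such $f$, every noise level and every fixed rescaling of the observation.

### 4.2 An Example with Known Rate

Let $d=1$, let $Z$ be uniform on $[0,1]$, and let $Y$ be uniform on $\mathbb S^{n-1}$. Let $X$ be independent of $Y$ with density
$$1+\varepsilon\big((x-\tfrac12)_+^\kappa-c_\kappa\big),\qquad x\in[0,1],$$
where $c_\kappa$ makes the total mass one. Here $a_*=(\kappa+3/2)/(n-1)$.

**Theorem 6.** *Let $\kappa>0$, $n\ge4\kappa+6$ and $\delta>0$. For every sufficiently small $\varepsilon>0$, there are $c,C>0$ such that for all large $t$,*
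$$c\,t^{-a_*-\delta}\le\mathbb E_{y\sim P_Y}\big[\mathcal D_K(\mu_{t,y},\nu_y)\big]\le C\,t^{-a_*+\delta},\qquad D(t)\le C\,t^{-\frac12-a_*+\delta}.$$

The example satisfies (S), so $a_*$ cannot be lowered in Corollary 3. Its loss decays faster than $t^{-1/2}$. Nevertheless, for $\kappa=1$, a posterior error $\eta$ requires a time of roughly $\eta^{-2(n-1)/5}$.

The slowdown is caused by conditioning alone. If $Y$ is discarded, the particle starting at $z$ solves $\dot u=2(z-F_X(u))$, where $F_X$ is the distribution function of $X$. Since $F_X'\ge1/2$ on $[0,1]$, its distance to $F_X^{-1}(z)$ is at most $e^{-t}$.

## 5 Conclusion

We showed that the speed of a conditional MMD flow is limited by the smoothness of the posterior divided by the total dimension. The limitation applies to individual inverse problems with standard priors, and a scalar example attains it. Convergence rates for the flow must therefore depend on the dimension or assume correspondingly smooth posteriors. It would be interesting to know whether the term $1/p$ in Theorem 4 i) can be removed.

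**Limitations.** Corollary 3 and Theorem 4 bound the error along a sequence of times. Bounds at all large times, and sharpness, are proved only in the setting of Theorem 6. The constants depend on the problem and on the dimensions, and the limit $N\to\infty$ is taken before $t\to\infty$. We do not treat the momentum, pyramidal schedules and local projections used in the experiments of Hagemann et al.

## A Supplement to Section 2

**Proof of Proposition 1.** We have $\|\nabla_x^ig(x,y)\|\le C_i\|y\|^{-i}$ with $C_0=C_1=1$. By (A1),
$$L_i:=\sup_y\int\|y-y'\|^{-i}\,\mathrm dP_Y(y')<\infty\qquad\text{for } 0\le i<\alpha .$$
Both $\mu_t$ and $\nu$ have second marginal $P_Y$, so the claims on $\nabla_x^iv_t$ follow. The right-hand side of (2) is $3L_1$-Lipschitz as a function of the displacement $T_t(z,y)-z$ in the space of bounded Borel functions. The Picard–Lindelöf theorem gives existence and uniqueness. Differentiating under the integral gives (3).

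For the last claim, we use the coupling of Dobrushin (1979). Let $\bar u_i:=T_t(z_i,q_i)$ and $E_N:=\frac1N\sum_i\|u_i-\bar u_i\|$. Insert $\bar u$ into the right-hand side of (1). Given $(z_i,q_i)$, the terms with $j\ne i$ are bounded and independent with mean $\dot{\bar u}_i$. Hence the result differs from $\dot{\bar u}_i$ by $O(N^{-1/2})$ in $L^2$.

For fixed $r>0$, it holds
$$\|g(x,y)-g(x',y)\|\le\frac{\|x-x'\|}{\max\{\|y\|,r\}}+2\cdot1_{\|y\|<r}.$$
By Hoeffding's inequality and a union bound, $\max_i\frac1N\sum_j\max\{\|q_i-q_j\|,r\}^{-1}\le L_1+1$ with probability tending to one. On this event, $\dot E_N\le3(L_1+1)E_N+\zeta_t$, where $\zeta_t\ge0$ and $\mathbb E\zeta_t\le C(r^\alpha+N^{-1/2})$. Apply Grönwall's lemma, let $N\to\infty$, and then let $r\to0$. $\square$

## B Supplement to Section 3

We set
$$m:=\frac{d+\alpha-1}2,\qquad h_j:=2^{-j},\qquad t_j:=h_j^{-2m}.$$
The potential $\phi_t:=\|\cdot\|*(\nu-\mu_t)$ satisfies
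$$v_t=-\nabla_x\phi_t,\qquad 2D^2=\int\phi_t\,\mathrm d(\mu_t-\nu). \tag{4}$$
We write $|\cdot|_{H^m}$ for the top-order Sobolev seminorm, of Gagliardo type if $m$ is not an integer. For a cube $Q$, let $Q^*$ be the concentric cube with nine times the side length. For the cubes of a grid, bounded overlap gives $\sum_Q|f|^2_{H^m(Q^*)}\le C|f|^2_{H^m(\mathbb R^d)}$.

### B.1 Auxiliary Lemmas

**Lemma 7 (Smoothness of the velocity).** *It holds*
$$\int\Big(\|v_t(\cdot,y)\|_\infty^2+|v_t(\cdot,y)|^2_{H^m(\mathbb R^d)}\Big)\,\mathrm dP_Y(y)\le CD(t)^2 .$$

*Proof.* We use $\|w\|=c\int_0^\infty(1-e^{-\tau\|w\|^2})\tau^{-3/2}\,\mathrm d\tau$ and take the Fourier transform of the Gaussian in $x$. This produces the function
$$c\int_0^\infty(4\pi\tau)^{-d/2}e^{-\frac{\|\xi\|^2}{4\tau}-\tau\|y\|^2}\tau^{-3/2}\,\mathrm d\tau=:\|\xi\|^{-d-1}M(\|\xi\|\|y\|). \tag{5}$$
The profile $M$ is positive and decreasing. Since $\|\xi\|^2/(8\tau)+\tau\|y\|^2\ge\|\xi\|\|y\|/2$, we have $M(r)\le Ce^{-r/2}$.

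Let $\mathcal M_\xi$ be the integral operator on $L^2(P_Y)$ whose kernel is (5) evaluated at $y-y'$. It is positive semidefinite because its kernel is a mixture of Gaussians. Schur's test and (A1) give
$$\|\mathcal M_\xi\|\le C\|\xi\|^{-d-1}(1+\|\xi\|)^{-\alpha}.$$
With $s_\xi(y):=\int e^{-\mathrm i\langle\xi,x\rangle}\,\mathrm d(\mu_{t,y}-\nu_y)(x)$, we obtain
$$2D^2=\int\langle\mathcal M_\xi s_\xi,s_\xi\rangle\,\mathrm d\xi,\qquad v_t(x,y)=-\int\mathrm i\xi\,e^{\mathrm i\langle\xi,x\rangle}(\mathcal M_\xi s_\xi)(y)\,\mathrm d\xi .$$
Fubini's theorem applies because $|s_\xi(y)|\le\min\{2,\|\xi\|\mathcal W_1(\mu_{t,y},\nu_y)\}$. Now $\|\mathcal M_\xi s\|^2\le\|\mathcal M_\xi\|\langle\mathcal M_\xi s,s\rangle$ yields
$$\iint\|\xi\|^{d-1}(1+\|\xi\|)^\alpha\,\|\hat v_t(\xi,y)\|^2\,\mathrm d\xi\,\mathrm dP_Y(y)\le CD^2 .$$
The weight dominates $\|\xi\|^{2m}$, which bounds the seminorm. Its reciprocal is integrable since $\alpha>1$, which bounds the supremum by the Cauchy–Schwarz inequality. $\square$

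**Lemma 8 (Sampling inequality).** *There are $\eta\in(0,1)$ and $C$, depending only on $d$ and $m$, with the following property. Let $Q$ be a cube of side $h$. Let $W,W'$ be random vectors such that $P_{W'}$ dominates $c$ times Lebesgue measure on $Q$ and*
$$\mathbb P(W'\in Q,\ \|W-W'\|>\eta h)\le\eta\,c\,h^d .$$
*Then, for all $f\in H^m(Q^*)$ and all integers $0\le i<(\alpha-1)/2$,*
$$h^{d+2i}\sup_{Q^*}\|\nabla^if\|^2\le C\Big(c^{-1}\,\mathbb E\big[|f(W)|^2;W\in Q^*\big]+h^{2m}|f|^2_{H^m(Q^*)}\Big).$$

*Proof.* By scaling, let $h=1$. Choose a submeasure of $P_{W,W'}$ whose second marginal is $c$ times Lebesgue measure on $Q$. Restrict it to $\{\|w-w'\|\le\eta\}$, divide by $c$, and call its first marginal $\lambda$. Then $\lambda\le c^{-1}P_W$, and $\lambda$ is supported in $Q^*$ with mass at most one.

Every polynomial $P$ of degree at most $m$ satisfies $|\int P^2\,\mathrm d\lambda-\int_QP^2\,\mathrm dx|\le C\eta\|P\|_{C^1(Q^*)}^2$. For small $\eta$, equivalence of norms therefore gives $\|P\|_{C^i(Q^*)}\le C\|P\|_{L^2(\lambda)}$.

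Note that $i<m-d/2$. By the Bramble–Hilbert lemma (Dupont & Scott, 1980) and Sobolev embedding, some such $P$ satisfies $\|f-P\|_{C^i(Q^*)}\le C|f|_{H^m(Q^*)}$. The triangle inequality completes the proof. $\square$

**Lemma 9 (Transport near a point).** *Let $k\ge1$ be an integer and let $\kappa'\in(0,k)$ not be an integer. Let $b_t$ be a vector field, uniformly bounded in $C^{k+2}(\mathbb R^d)$, with flow $\Phi_t$. Let $\varrho_t$ solve $\partial_t\varrho+\nabla\cdot(b\varrho)=0$ with $\varrho_0\in C^\infty(\mathbb R^d)$. Assume for all large $j$ that*
$$\int_{t_j}^{t_{j+1}}\sup_{B(x_0,4h_j)}\|\nabla^ib_t\|\,\mathrm dt\le Ch_j^{1+\kappa'-i},\qquad 0\le i\le k+1. \tag{6}$$
*Then, for large $j$ and $t\in[t_j,t_{j+1}]$, it holds on $B(x_0,2h_j)$ that*
$$|\varrho_t|+\|\nabla\Phi_t^{-1}\|+\|(\nabla\Phi_t^{-1})^{-1}\|\le C,\qquad\|\nabla^k\varrho_t\|\le Ch_j^{\kappa'-k}.$$

*Proof.* Choose $j_0$ such that for $l\geq j_0$ the bound (6) holds and $Ch_l^{1+\kappa'}<h_l$. Follow a trajectory backwards from a point of $B(x_0,2h_j)$ at time $t$. Down to time $t_j$ it stays in $B(x_0,3h_j)\subset B(x_0,2h_{j-1})$. By induction, it lies in $B(x_0,4h_l)$ during the $l$-th time interval for every $j_0\le l\le j$.

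Hence the integral of $\|\nabla b\|$ along the trajectory is bounded independently of $j$. Grönwall's lemma gives the first estimate.

Along the trajectory, we also have
$$\Big\|\frac{\mathrm d}{\mathrm dt}\nabla^i\varrho\Big\|\le C\sum_{i'\le i}\|\nabla^{i'}\varrho\|\,\|\nabla^{i+1-i'}b\| .$$
We show by induction on $i\le k$ that $\|\nabla^i\varrho\|\le C(1+h_l^{\kappa'-i})$ during the $l$-th interval. Over this interval, a term with $i'<i$ integrates to at most
$$C(1+h_l^{\kappa'-i'})\,h_l^{\kappa'-i+i'}\le Ch_l^{\kappa'-i}.$$
The term with $i'=i$ is absorbed by Grönwall's lemma. Since $\kappa'\ne i$, summing the geometric series proves the claim. $\square$

**Lemma 10 (Decay of the loss).** *Let $a,c>0$ and assume that $D^2\le c(1+t)^{-a}\big(V+(1+t)^{-1/2}D\big)$ for all $t\ge\bar t$. Then $D(t)\le C_*(1+t)^{-a-1/2}$ for $t\geq\bar t$, where*
$$C_*:=\max\big\{2c\sqrt{2a+2},\ (1+\bar t)^{a+1/2}D(\bar t)\big\}.$$

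*Proof.* Set $B(t):=C_*(1+t)^{-a-1/2}$. Whenever $D\ge B$, the second term on the right is at most $D^2/2$, so $V\ge D^2(1+t)^a/(2c)$. Then (3) gives
$$(D^2)'\le-\frac{(2a+2)B^2}{1+t}<(B^2)'.$$
Since $D(\bar t)\le B(\bar t)$, the loss never exceeds $B$. $\square$

### B.2 Proof of Theorem 2

**1. The particles converge.** By assumption, $D(t_j)\le Ch_j^{m+\beta}$. For fixed $y$, write $X_t:=T_t(Z,y)$ and $v_t:=v_t(\cdot,y)$, and set
$$A_j(y):=t_j\int_{t_j}^{t_{j+1}}\Big(\mathbb E\|v_t(X_t)\|^2+h_j^{2m}|v_t|^2_{H^m(\mathbb R^d)}\Big)\,\mathrm dt .$$
By (3) and Lemma 7, $\int A_j\,\mathrm dP_Y\le Ct_jD(t_j)^2\le Ch_j^{2\beta}$. Thus, for almost every $y$, we have $A_j(y)=O(h_j^{2\beta'})$ for all $0<\beta'<\beta$.

Let $R_j:=\int_{t_j}^\infty\|\dot X_t\|\,\mathrm dt$. The Cauchy–Schwarz and Minkowski inequalities give
$$(\mathbb ER_j^2)^{1/2}\le C\sum_{l\ge j}A_l(y)^{1/2}=O(h_j^{\beta'}).$$
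Hence $X_t$ has a limit $X_\infty$, and $\|X_t-X_\infty\|\le R_j$ for $t\ge t_j$. The same estimate in $L^2(P_Z\otimes P_Y)$ shows that $\mu_t$ converges in $\mathcal W_2$. Since $D(t)\to0$, its limit is $\nu$. Therefore $X_\infty\sim\nu_y$ for almost every $y$. We fix a $y$ with these properties.

**2. There are few bad cubes.** Let $k:=\lfloor\kappa\rfloor+1$ and $\kappa<\kappa'<k$. The assumption on $\alpha$ gives $k+1<(\alpha-1)/2$. For a dyadic cube $Q$ of side $h_j$, define
$$\begin{aligned}A(Q):={}&t_j\int_{t_j}^{t_{j+1}}\Big(\mathbb E\big[\|v_t(X_t)\|^2;X_t\in Q^*\big]+h_j^{2m}|v_t|^2_{H^m(Q^*)}\Big)\,\mathrm dt\\&+\mathbb E\big[R_j^2;\ X_{t_j}\in Q^*\text{ or }X_\infty\in Q^*\big].\end{aligned}$$
By Step 1, $\sum_QA(Q)\le Ch_j^{2\beta'}$. Call $Q$ bad if $A(Q)>h_j^{d+2+2\kappa'}$. There are at most $Ch_j^{-s}$ bad cubes of side $h_j$, where $s:=d+2+2\kappa'-2\beta'$.

The set of points lying in infinitely many bad cubes thus has Hausdorff dimension at most $s$, and it is empty if $s<0$. We show that it contains $\Sigma_\kappa(\nu_y)$. The theorem then follows by letting $\kappa'\downarrow\kappa$ and $\beta'\uparrow\beta$.

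**3. The velocity is controlled near the other points.** Let $x_0$ lie in only finitely many bad cubes, and let $\nu_y$ dominate a positive multiple of Lebesgue measure near $x_0$. Let $Q_j\ni x_0$ be the dyadic cube of side $h_j$, so that $B(x_0,4h_j)\subset Q_j^*$. For each fixed $\eta>0$, Chebyshev's inequality gives
$$\mathbb P(X_\infty\in Q_j^*,\ R_j>\eta h_j)=O(h_j^{d+2\kappa'})=o(h_j^d). \tag{7}$$
For large $j$, Lemma 8 therefore applies to $(X_t,X_\infty)$ on $Q_j$ for all $t\ge t_j$. By the Cauchy–Schwarz inequality in time,
$$\Big(\int_{t_j}^{t_{j+1}}h_j^i\sup_{Q_j^*}\|\nabla^iv_t\|\,\mathrm dt\Big)^2\le Ch_j^{-d}A(Q_j)\le Ch_j^{2+2\kappa'},\qquad 0\le i\le k+1 .$$
This is (6), so Lemma 9 applies to $\Phi_t=T_t(\cdot,y)$. In its notation, $X_t$ has the density $\varrho_t1_{\Phi_t(U)}$.

**4. The boundary of $U$ stays away.** We claim that $B_j:=B(x_0,h_j)\subset\Phi_{t_j}(U)$ for large $j$. Otherwise, take $x_1\in B_j$ with $z_1:=\Phi_{t_j}^{-1}(x_1)\notin U$. By convexity, there is a unit vector $\omega$ with $\langle z-z_1,\omega\rangle<0$ for all $z\in U$.

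The function $f:=\langle\Phi_{t_j}^{-1}-z_1,\omega\rangle$ vanishes at $x_1$. By Lemma 9, it satisfies $1/L\le\|\nabla f\|\le L$ on $B(x_1,h_j)$, with $L\ge1$ independent of $j$. Following its gradient for the length $h_j/2$, we reach a point $x_2$ with $f(x_2)\ge h_j/(2L)$.

Hence $f>0$ on $B(x_2,h_j/(2L^2))$, and $X_{t_j}$ almost surely avoids this ball. But $X_\infty$ lies in the concentric ball of half the radius with probability at least $ch_j^d$. For large $j$, this contradicts (7).

**5. The point is not singular.** Let $\psi$ be as in the definition of singular points, and let $\psi_r:=\psi((\cdot-x_0)/r)$ with $h_j/2<r\le h_j$. Step 4, Taylor's formula and Lemma 9 give
$$|\mathbb E\psi_r(X_{t_j})|\le Cr^{d+k}h_j^{\kappa'-k}\le Ch_j^{d+\kappa'}.$$
Let $\Omega_j$ be the event that $X_{t_j}$ or $X_\infty$ lies in $B_j$. The density of $X_{t_j}$ is bounded on $B(x_0,2h_j)$, so (7) yields $\mathbb P(\Omega_j)\le Ch_j^d$. Consequently,
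$$|\mathbb E[\psi_r(X_\infty)-\psi_r(X_{t_j})]|\le Ch_j^{-1}\,\mathbb E[R_j;\Omega_j]\le Ch_j^{-1}A(Q_j)^{1/2}h_j^{d/2}\le Ch_j^{d+\kappa'}.$$
Thus $\int\psi_r\,\mathrm d\nu_y=O(r^{d+\kappa'})$. Since $\kappa'>\kappa$, we get $x_0\notin\Sigma_\kappa(\nu_y)$. $\square$

### B.3 Proof of Theorem 4

For fixed $t$, choose $(W,W',Y)$ such that $(W,Y)\sim\mu_t$, $(W',Y)\sim\nu$ and $\mathbb E\|W-W'\|^p=\mathcal E_p(t)^p$. We partition $[0,1]^d$ into cubes of a side $h$ specified below. With $\eta$ from Lemma 8, let $\Omega:=\{\|W-W'\|>\eta h\}$.

**i)** Suppose that $\mathcal E_p(t)=O(t^{-a-1/p})$. Fix $0<\delta<a-a_*$ and set $h:=1/\lceil t^a\rceil$. Markov's inequality gives
$$\mathbb P(\Omega)\le C/t,\qquad\mathbb E[\|W-W'\|^2;\Omega]\le Ch^2/t .$$
Call a pair $(Q,y)$ good if $\Lambda(y)\le t^\delta$ and $\mathbb P(\Omega,\,W'\in Q\mid Y=y)\le\eta t^{-\delta}h^d$. The probability that $(W',Y)$ lies in a pair that is not good is at most
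$$\mathbb P(\Lambda(Y)>t^\delta)+\eta^{-1}t^{2\delta}\,\mathbb P(\Omega)\le Ct^{2\delta-1}.$$

By (4), $2D^2=\mathbb E[\phi_t(W,Y)-\phi_t(W',Y)]$. On $\Omega$ and on the pairs that are not good, we bound the integrand by $\|v_t(\cdot,Y)\|_\infty\|W-W'\|$. By Lemma 7 and the Cauchy–Schwarz inequality, this part is at most $CDht^{\delta-1/2}$.

By Lemmas 8 and 7, the remaining part is at most
$$h\Big(\int\sum_{Q:\,(Q,y)\text{ good}}t^\delta h^d\sup_{Q^*}\|v_t(\cdot,y)\|^2\,\mathrm dP_Y(y)\Big)^{1/2}\le Cht^\delta(V+h^mD).$$
Since $a>1/(2m)$, we have $h^m\le t^{-1/2}$. Altogether, $D^2\le Ct^{\delta-a}(V+t^{-1/2}D)$ for large $t$. Lemma 10 gives $D=O(t^{-1/2-a+\delta})$, which contradicts Corollary 3.

**ii)** By uniqueness and rotation invariance, $T_t(z,y)$ does not depend on $y\in\mathbb S^{n-1}$. Let $\Delta:=\|Y-Y'\|$ for an independent copy $Y'$ of $Y$, and set $\bar K(x):=\mathbb E(\|x\|^2+\Delta^2)^{1/2}$. With $\sigma:=\mu_{t,y}-P_X$, we have
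$$v_t=\nabla\bar K*\sigma,\qquad2D^2=-\iint\bar K(x-x')\,\mathrm d\sigma(x)\,\mathrm d\sigma(x').$$
Moreover, $\langle x,\nabla\bar K(x)\rangle=\bar K(x)-\mathbb E[\Delta^2(\|x\|^2+\Delta^2)^{-1/2}]$. The subtracted function is a mixture of inverse multiquadrics and hence positive definite. Symmetrizing in $x,x'$ gives $\int\langle x,v_t\rangle\,\mathrm d\sigma\le-D^2$. With $p=2$, this means
$$D^2\le\mathbb E\big[\langle W',v_t(W')\rangle-\langle W,v_t(W)\rangle\big]\le\mathcal E_2V+\sqrt d\;\mathbb E\|v_t(W')-v_t(W)\|. \tag{8}$$

Suppose that $\mathcal E_2=O(t^{-a})$, and set $\beta:=2ma$ and $h:=1/\lceil t^{1/(2m)}\rceil$. Then $\mathcal E_2=O(h^\beta)$ with $\beta>1+d/2$, so $\mathbb P(\Omega)=o(h^d)$. For large $t$, Lemma 8 thus applies to every cube.

If $W'\in Q$, then both on and off $\Omega$,
$$\|v_t(W')-v_t(W)\|\le C\,\frac{\|W-W'\|}h\Big(\|v_t(W)\|+\sup_{Q^*}\big(\|v_t\|+h\|\nabla v_t\|\big)\Big).$$
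Now (8) and Lemmas 8 and 7 give $D^2\le Ch^{\beta-1}(V+t^{-1/2}D)$. By Lemma 10, $D=O(t^{-1/2-(\beta-1)/(2m)})$. Since $\beta-1>\kappa+3/2$, this contradicts Corollary 3. $\square$

## C Supplement to Section 4

**Proof of Theorem 6.** Here $2m=\alpha=n-1$. Fix $\beta\in(3/2,\kappa+3/2)$ such that $\kappa':=\beta-3/2$ is not an integer, and set $\theta:=\beta/(2m)$. The assumption on $n$ gives
$$\beta+1<m,\qquad\theta<b:=\frac{2\beta-3/2}{2m}<\frac12 .$$

**1. Reduction to a scalar equation.** As in the proof of Theorem 4 ii), the flow does not depend on $y$, and $v_t=\bar K'*(\mu_{t,y}-P_X)$. By (5), the Fourier transform of $\bar K''$ is a positive multiple of $\mathbb EM(|\xi|\Delta)$. This is comparable to $(1+|\xi|)^{-2m}$, because $\mathbb P(\Delta\le r)$ is comparable to $\min\{1,r^{n-1}\}$. Hence the reproducing kernel Hilbert space $\mathcal H$ of $\bar K''$ is $H^m(\mathbb R)$ with an equivalent norm.

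Let $I:=[0,1]$ and $e_t:=T_t\circ F_X-\mathrm{Id}$ on $I$. Then $\mu_{t,y}=(\mathrm{Id}+e_t)_\#P_X$ and $\dot e=v\circ(\mathrm{Id}+e)$. Writing differences of $\bar K'$ as integrals of $\bar K''$, we find that $v\in\mathcal H$ and
$$\langle v,f\rangle_{\mathcal H}=-\int e(x)\int_0^1f(x+se(x))\,\mathrm ds\,\mathrm dP_X(x),\qquad f\in\mathcal H. \tag{9}$$
Choosing $f=v$ and using (4) gives $\|v\|^2_{\mathcal H}=2D^2$.

From now on, $\|\cdot\|$ denotes the norm of $L^2(P_X)$. Let $S\colon\mathcal H\to L^2(P_X)$ be the restriction and $A:=SS^*$. The operator $A$ is bounded, positive and injective, and $\operatorname{ran}A^{1/2}=\operatorname{ran}S=H^m(I)$. By interpolation, $|f|_\beta:=\|A^{-\theta}f\|$ is equivalent to the norm of $H^\beta(I)$. Since $\beta<\kappa+3/2$, we have $\varepsilon_0:=|e_0|_\beta=O(\varepsilon)$.

The flow can be written as
$$\dot e=-Ae+Sw+\zeta,\qquad w:=v+S^*e,\qquad\zeta:=e\int_0^1v'\circ(\mathrm{Id}+se)\,\mathrm ds . \tag{10}$$
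By the spectral theorem, $A^s\exp(-tA)$ has norm at most $C_s(1+t)^{-s}$ for $s\ge0$.

**2. Bootstrap assumption.** Set $h=h(t):=(1+t)^{-1/(2m)}$. Assume on an interval $[0,t^*]$ that
$$|e_t|_\beta\le2\varepsilon_0,\qquad\|e_t\|\le2C_\theta\,\varepsilon_0h^\beta . \tag{11}$$
In Steps 2 and 3, the constants do not depend on $t^*$ or $\varepsilon$. For small $\varepsilon$, the Gagliardo–Nirenberg and Sobolev inequalities give
$$\|e\|_\infty\le C\varepsilon_0h^{\beta-1/2}\le h/4,\qquad\|e'\|_\infty\le1/2 .$$
The measures $(\mathrm{Id}+se)_\#P_X$, $s\in[0,1]$, are therefore supported in $I_h:=[-h,1+h]$. Their densities are bounded above, and bounded below on $J_h:=[h/4,1-h/4]$.

Let $N_h(f):=\|f\|_{L^2(J_h)}+h^m\|f\|_{\mathcal H}$. Apply Lemma 8 with $W=W'$ uniform on $J_h$ to subintervals of length $h/2$, and interpolate. This gives
$$h^s\|f\|_{H^s(I_h)}+h^{i+1/2}\sup_{I_h}|f^{(i)}|\le CN_h(f),\qquad0\le s\le m,\quad 0\le i<m-\tfrac12 . \tag{12}$$
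We have $N_h(v)\le C(V+h^mD)$. By (9) and (12), $D^2\le C\|e\|N_h(v)$, and in particular $D(0)\le C\varepsilon_0$. Lemma 10 and (3) now yield, within $[0,t^*]$,
$$D(t)\le C\varepsilon_0h(t)^{\beta+m},\qquad\int_t^{2t+1}N_{h(\tau)}(v_\tau)\,\mathrm d\tau\le C\varepsilon_0h(t)^\beta . \tag{13}$$

**3. Closing the bootstrap.** We use two standard facts. The first is the product estimate
$$\|f_1f_2\|_{H^\beta}\le C\big(\|f_1\|_\infty\|f_2\|_{H^\beta}+\|f_2\|_\infty\|f_1\|_{H^\beta}\big).$$
The second is that for $\beta>3/2$ the map $(f,e)\mapsto f\circ(\mathrm{Id}+e)$ is continuous from a neighbourhood of zero in $H^\beta(\mathbb R)^2$ to $H^\beta(\mathbb R)$ (Inci et al., 2013, Theorem 1.1). Being linear in $f$, it is uniformly bounded in $f$ for small $e$. Both facts transfer to intervals by extension.

With (12), they give
$$|\zeta|_\beta\le C\big(|e|_\beta\sup_{I_h}|v'|+\|e\|_\infty\|v\|_{H^{\beta+1}(I_h)}\big)\le C\varepsilon_0h^{-3/2}N_h(v),$$
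and likewise $\|\zeta\|\le C\varepsilon_0h^{\beta-3/2}N_h(v)$. Summing (13) over dyadic time intervals, we obtain
$$\int_0^{t}|\zeta_\tau|_\beta\,\mathrm d\tau\le C\varepsilon_0^2,\qquad\int_{t/2}^t\|\zeta_\tau\|\,\mathrm d\tau\le C\varepsilon_0^2h(t)^\beta .$$
Splitting the integral at $t/2$ then shows for $s\in\{0,\theta\}$ that
$$\int_0^t\|A^{-s}\exp(-(t-\tau)A)\,\zeta_\tau\|\,\mathrm d\tau\le C\varepsilon_0^2(1+t)^{s-\theta}. \tag{14}$$

Next, (9), (11) and (12) imply
$$|\langle w_\tau,f\rangle_{\mathcal H}|\le\|e_\tau\|^2\sup_{I_{h(\tau)}}|f'|\le C\varepsilon_0^2(1+\tau)^{-b}N_{h(\tau)}(f).$$
Take $f=S^*A^{-s}\exp(-(t-\tau)A)f_0$ with $\|f_0\|\le1$. The operator $S^*A^{-s}$ extends boundedly since $s<1/2$, and
$$\|Sf\|\le C(1+t-\tau)^{s-1},\qquad\|f\|_{\mathcal H}\le C(1+t-\tau)^{s-1/2}.$$
By duality,
$$\|A^{-s}\exp(-(t-\tau)A)Sw_\tau\|\le\frac{C\varepsilon_0^2}{(1+\tau)^{b}}\Big((1+t-\tau)^{s-1}+\frac{(1+t-\tau)^{s-1/2}}{(1+\tau)^{1/2}}\Big).$$
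Since $b<1/2$, the integral over $[0,t]$ is at most $C\varepsilon_0^2(1+t)^{s-b}\log(2+t)$. Since $b>\theta$, estimate (14) also holds with $Sw$ in place of $\zeta$.

Duhamel's formula for (10) now gives
$$|e_t|_\beta\le\varepsilon_0+C\varepsilon_0^2,\qquad\|e_t\|\le(C_\theta\varepsilon_0+C\varepsilon_0^2)\,h^\beta .$$
For small $\varepsilon$, this strictly improves (11). The map $t\mapsto e_t$ is continuous in $H^\beta(I)$ by Proposition 1 and the composition estimate. Hence (11) and (13) hold for all times.

**4. Upper bounds.** The first estimate in (13) reads $D(t)\le Ct^{-1/2-\theta}$. On the line, $\mathcal D_K(\mu_{t,y},P_X)=\|F_t-F_X\|_{L^2(\mathbb R)}$, where $F_t$ is the distribution function of $\mu_{t,y}$. The right-hand side of (9) equals $\int f\,(F_t-F_X)\,\mathrm dx$ and is bounded by $C\|e_t\|\|f\|_{L^2(\mathbb R)}$. Therefore
$$\mathcal D_K(\mu_{t,y},P_X)\le Ct^{-\theta}.$$

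**5. Lower bound.** Let $k:=\lfloor\kappa\rfloor+1$, so that $k+1<m-1/2$. By (12) and (13), condition (6) holds at $x_0=1/2$ with $\kappa'=\beta-3/2$. By Lemma 9, the density of $\mu_{t,y}$ has a $k$-th derivative bounded by $Ch^{\kappa'-k}$ within distance $h$ of $1/2$, for all large $t$.

Since $x_+^\kappa$ is not a polynomial on $(-1,1)$, there is $\psi\in C_c^\infty(-1,1)$, orthogonal to the polynomials of degree less than $k$, with $\int\psi(x)\,x_+^\kappa\,\mathrm dx=1$. For $r\le h$ and $\psi_r:=\psi((\cdot-\frac12)/r)$, we get
$$\int\psi_r\,\mathrm dP_X=\varepsilon r^{1+\kappa},\qquad\Big|\int\psi_r\,\mathrm d\mu_{t,y}\Big|\le Cr^{1+k}h^{\kappa'-k}.$$
Choose $r:=c\,h^{(k-\kappa')/(k-\kappa)}$ with $c$ so small that the second quantity is at most half the first. Integration by parts yields
$$\mathcal D_K(\mu_{t,y},P_X)\ge\frac{\varepsilon r^{1+\kappa}}{2\|\psi_r'\|_{L^2(\mathbb R)}}\ge c'r^{\kappa+3/2}\ge c''\,t^{-a_*\frac{k-\kappa'}{k-\kappa}}.$$

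As $\beta\uparrow\kappa+3/2$, we have $\theta\to a_*$ and $\kappa'\to\kappa$. Choosing first $\beta$ according to $\delta$, and then $\varepsilon$ small, completes the proof. $\square$
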